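# On the local power of periodogram-based tests for equality of spectral densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-wise randomization tests for equality of spectral densities are valid for a large class of nonlinear time series, but they miss alternatives of order $n^{-1/2}$. We ask whether another statistic or a studentization can remove this defect, and show that none can. A valid test computed from the periodogram matrices at the Fourier frequencies can have detection rate $\delta_n$ if and only if $\sqrt n\,\delta_n\to\infty$. If the periodograms of $B$ consecutive segments are available, the sharp two-sided local power envelope of asymptotically exact tests is that of Student's $t$-test with $B-1$ degrees of freedom. The proofs rest on fixed regime-switching null processes whose periodograms imitate mixtures of local alternatives in total variation.

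## 1. Introduction and motivation

Consider several stationary time series, recorded over the same $n$ time points, whose second order structures are to be compared. Many nonparametric tests for this problem see the data only through the periodogram at the Fourier frequencies; see Diggle and Fisher [9], Dette and Paparoditis [8] and, for related statistics, Eichler [10]. For Gaussian series, minimax rates have recently been studied by Nadin *et al.* [18].

Jentsch and Pauly [15] calibrate a smoothed $L_2$-statistic by permuting the periodograms of the series independently at each frequency. Their studentized test is asymptotically exact under a cumulant condition, without linearity or Gaussianity. It needs a bandwidth $h\to0$ and detects alternatives of order $h^{-1/4}n^{-1/2}$. In their outlook, they propose to dispose of the bandwidth by passing to integrated periodograms, which respond to alternatives of order $n^{-1/2}$.

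The limiting variance of an integrated periodogram contains a fourth order cumulant term, which resampling with independent frequencies does not reproduce; see Dahlhaus and Janas [7]. This alone need not be fatal. A permutation test with the wrong variance can usually be repaired by studentization, as in Janssen [14], Chung and Romano [6], and [15] itself. We therefore ask:

> *Is there any statistic for which frequency-wise randomization of the periodogram is valid under the assumptions of [15] and detects alternatives at the rate $n^{-1/2}$? If not, how much does each additional periodogram help?*

The first answer is no, at every positive definite null spectrum and in every smooth direction. It remains no for every other way of obtaining critical values from the periodogram matrices. A test with this detection rate has null rejection probabilities arbitrarily close to one, whereas every slower rate is attainable. The second answer is that each additional segment periodogram is worth exactly one degree of freedom in a $t$-test.

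Earlier work shows that particular frequency domain procedures fail, and repairs them with additional information. Meyer *et al.* [16] use periodograms of subsamples, Shao [21] uses recursive estimates, and Subba Rao [22] uses products of Fourier transforms at different frequencies. Our results show that some additional information is necessary. The idea of applying a $t$-test to a few subsample estimates is taken from Ibragimov and Müller [12].

Bounds caused by an unknown long-run variance are known from Pötscher [20] and Müller [17]. They require uniformity over the model, or validity along sequences of processes changing with $n$. We require validity only at each *fixed* short-memory process, a requirement under which tests using the full sample have nontrivial root-$n$ power. The closest distributional result is the contiguity of Whittle's model for Gaussian series, due to Choudhuri *et al.* [5]. Here we need approximation in total variation, and for nonlinear series.

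Section 1.1 fixes the notation. Section 2 constructs the null processes and states the approximation theorem. Its consequences for testing are given in Section 3, and Section 4 discusses their scope. Section 5 contains the proofs.

### 1.1. Notation and formulation of the problem

Let $(X_t,t\in\mathbb Z)$ be a centered stationary process of dimension $d=pq$, $q\ge2$. Divide its spectral density matrix into $(p\times p)$ blocks $\mathbf F_{ij}$. The null hypothesis is
$$H_0:\quad \mathbf F_{11}(\omega)=\dots=\mathbf F_{qq}(\omega)\quad\text{for all }\omega .$$

Fix $B\ge1$ and let $n=Bm$ with $m\to\infty$. For $\omega_k=2\pi k/m$ and $b=1,\dots,B$, put
$$J_b(\omega_k)=\frac1{\sqrt{2\pi m}}\sum_{t=1}^mX_{(b-1)m+t}\,e^{-it\omega_k},\qquad \mathbf I_b(\omega_k)=J_b(\omega_k)\overline{J_b(\omega_k)}^{\,T}.$$
Let $\mathcal I_n$ be the collection of all the matrices $\mathbf I_b(\omega_k)$. A *$B$-periodogram test* is a sequence of measurable functions $\varphi_n(\mathcal I_n)\in[0,1]$, read as conditional rejection probabilities. The case $B=1$ contains all tests of [15], also with cross-validated bandwidth. It contains every randomization or bootstrap test computed from the periodograms and cross-periodograms.

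We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\mathbf{Id}$ for the identity. For two laws $P,Q$ of the data, $d_n(P,Q)$ is the total variation distance between the resulting laws of $\mathcal I_n$.

Let $\mathcal A$ be the set of functions $\mathbf w(\omega)=(2\pi)^{-1}\sum_u\Gamma_{\mathbf w}(u)e^{-iu\omega}$ whose real $(d\times d)$ coefficients satisfy
$$\Gamma_{\mathbf w}(-u)=\Gamma_{\mathbf w}(u)^T,\qquad \sum_u(1+u^2)\|\Gamma_{\mathbf w}(u)\|<\infty .$$
The block circulant matrix $C_m(\mathbf w)$ has entries $\sum_{l\in\mathbb Z}\Gamma_{\mathbf w}(s-t+lm)$, $1\le s,t\le m$. It multiplies the Fourier transform at $\omega_k$ by $2\pi\mathbf w(\omega_k)$.

## 2. Null processes that imitate local alternatives

### 2.1. Assumptions

The first assumption is Assumption 2.1 of [15], with positive definiteness added.

**Assumption 2.1.** The process is centered and strictly stationary, and its spectral density matrix is positive definite everywhere. For every $k\ge2$ and all components $i_1,\dots,i_k$,
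$$\sum_{u_1,\dots,u_{k-1}}\big(1+\max_j u_j^2\big)\,\big|\operatorname{cum}(X_{u_1,i_1},\dots,X_{u_{k-1},i_{k-1}},X_{0,i_k})\big|<\infty .$$

Let $\mathcal P_0$ be the set of laws satisfying Assumption 2.1 and $H_0$, and fix $\alpha\in(0,1)$. A test has *asymptotic level* $\alpha$ if $\limsup_nE_P\varphi_n\le\alpha$ for each $P\in\mathcal P_0$. It is *asymptotically exact* if $E_P\varphi_n\to\alpha$ for each $P\in\mathcal P_0$. No uniformity in $P$ is demanded.

**Assumption 2.2.** The functions $\mathbf f,\mathbf g_1,\dots,\mathbf g_r$ belong to $\mathcal A$. The function $\mathbf f$ is positive definite everywhere and satisfies $H_0$.

Throughout, $a_0\in(0,1)$ is a sufficiently small constant depending on these functions and on $B$. For $y\in[-a_0,a_0]^r$, put $\mathbf f_y=\mathbf f+\sum_iy_i\mathbf g_i$. We use two Gaussian models:

- $Q_n(y)$ is the law of $n$ observations from the centered stationary Gaussian process with spectral density $\mathbf f_y$.
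- $Q_n^\circ(y^{1},\dots,y^{B})$ is Whittle's model, in which the segments are independent and segment $b$ has law $\mathcal N(0,C_m(\mathbf f_{y^b}))$.

Coordinates outside $[-a_0,a_0]$ are replaced by the nearest endpoint. The local power function of a test is
$$\beta_n(\theta)=E_{Q_n(\theta/\sqrt n)}\varphi_n,\qquad\theta\in\mathbb R^r .$$

### 2.2. Regime-switching processes

For $a>0$ and $\ell>1$, an *$(a,\ell)$-chain* is a stationary Markov chain on $\{-a,a\}$ that changes sign with probability $1/(1+\ell)$ at each step. Its autocovariance is $a^2\varrho^{|u|}$ with $\varrho=(\ell-1)/(\ell+1)$, so its long-run variance is $a^2\ell$.

Let $\xi=(\xi_t)$ be a centered strictly stationary process with values in $[-a_0,a_0]^r$. Given $\xi$, let $X$ be centered Gaussian with
$$E(X_sX_t^T\mid\xi)=\Gamma_{\mathbf f}(s-t)+\sum_{i=1}^r\frac{\xi_{s,i}+\xi_{t,i}}2\,\Gamma_{\mathbf g_i}(s-t).\tag{2.1}$$
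For $0<a<\min(a_0,\sigma)$, let $P_{a,\sigma}$ be the law of $X$ when the coordinates of $\xi$ are independent $(a,\sigma^2/a^2)$-chains. This law does not depend on $n$.

**Lemma 2.1.** *Under Assumption 2.2, equation (2.1) defines a strictly stationary process with finite moments of all orders and spectral density $\mathbf f$. Moreover, $P_{a,\sigma}\in\mathcal P_0$.*

**Example 2.1 (The case $p=1$ and $q=2$).** Take $\mathbf f=\operatorname{diag}(f_0,f_0)$, $\mathbf g_1=\operatorname{diag}(g_0,0)$ and $\mathbf g_2=\operatorname{diag}(0,g_0)$. Under $P_{a,\sigma}$, the two series are independent copies of one process. If $f_0=g_0=1/(2\pi)$, they are the stochastic volatility series $X_{t,i}=(1+\xi_{t,i})^{1/2}e_{t,i}$ with independent standard normal $e_{t,i}$.

### 2.3. Asymptotic results for $\mathcal I_n$

For small $a$, the periodogram of a segment registers the average of $\xi$ over that segment and almost nothing else about $\xi$.

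**Theorem 2.1 (Distribution of the periodograms under $P_{a,\sigma}$).** *Under Assumption 2.2, for every $B\ge1$ and $\sigma>0$,*
$$\lim_{a\downarrow0}\ \limsup_{n\to\infty}\ d_n\Big(P_{a,\sigma},\ \int_{\mathbb R^{rB}}Q_n^\circ(\tau/\sqrt m)\,\mathcal N(0,\sigma^2\mathbf{Id})(d\tau)\Big)=0 .$$

**Corollary 2.1 (Size equals average local power).** *Let Assumption 2.2 hold and $B=1$. For every periodogram test and every $\sigma>0$,*
$$\lim_{a\downarrow0}\ \limsup_{n\to\infty}\ \Big|E_{P_{a,\sigma}}\varphi_n-\int\beta_n(\theta)\,\mathcal N(0,\sigma^2\mathbf{Id})(d\theta)\Big|=0 .$$

Both $\sigma$ and the directions are arbitrary. The statements fail for the full sample. In the volatility model of Example 2.1, for instance, the sample fourth moment converges to $3(1+a^2)$ and thus separates $P_{a,\sigma}$ from all the Gaussian local alternatives.

## 3. The periodogram tests

Assumption 2.2 is in force throughout this section. Except in Corollary 3.1, we take $r=1$ and a direction $\mathbf g=\mathbf g_1$ whose diagonal blocks are not all equal.

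### 3.1. Power under local alternatives

Put $\boldsymbol\phi=\mathbf f^{-1}\mathbf g\mathbf f^{-1}$. The Fisher information and the score of segment $b$ are
$$\kappa^2=\frac1{4\pi}\int_{-\pi}^\pi\operatorname{tr}\{(\mathbf f^{-1}\mathbf g)^2\}\,d\omega>0,\qquad S_{n,b}=\frac1{2\sqrt m}\sum_{k=0}^{m-1}\operatorname{tr}\big[\boldsymbol\phi(\omega_k)\{\mathbf I_b(\omega_k)-\mathbf f(\omega_k)\}\big].$$

For $B\ge2$, let $\beta^t_{B-1}(\nu)$ be the power of the two-sided level $\alpha$ $t$-test with $B-1$ degrees of freedom at noncentrality $\nu$. Define a test $\varphi_n^t$ as follows. If $|S_{n,1}|\le m^{1/4}$, apply this $t$-test for mean zero to the $B$ values $S_{n,b}+m^{-1/4}\zeta_b$, where the $\zeta_b$ are auxiliary independent standard normal variables. Otherwise, reject with probability $\alpha$.

**Theorem 3.1 (Local power envelope).** *Let $\varphi_n$ be a $B$-periodogram test.*

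*(a) If $B=1$ and $\varphi_n$ is asymptotically exact, then for every $\theta$,*
$$\tfrac12\{\beta_n(\theta)+\beta_n(-\theta)\}\to\alpha .$$

*(b) If $B=1$, $\varphi_n$ has asymptotic level $\alpha$, and $\liminf_n\beta_n(\theta)\ge\alpha$ for all $\theta$, then $\beta_n(\theta)\to\alpha$ for all $\theta$.*

*(c) If $B\ge2$ and $\varphi_n$ is asymptotically exact, then for every $\theta$,*
$$\limsup_n\tfrac12\{\beta_n(\theta)+\beta_n(-\theta)\}\le\beta^t_{B-1}(\kappa\theta).$$

*(d) The test $\varphi_n^t$ is asymptotically exact, and its local power converges to $\beta^t_{B-1}(\kappa\theta)$ for every $\theta$.*

**Remark 3.1.** As usual for a power envelope, the attaining test depends on $(\mathbf f,\mathbf g)$. The variables $\zeta_b$ serve only for null processes with degenerate scores. The condition on $|S_{n,1}|$ can be dropped if $\boldsymbol\phi$ is block diagonal with blocks summing to zero, because the scores are then centered under every null process.

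**Example 3.1 (The case $p=1$ and $q=2$).** Let $\mathbf f=\operatorname{diag}(f_0,f_0)$ and $\mathbf g=\operatorname{diag}(g_0,-g_0)$. A test that does not depend on the labelling of the two series has $\beta_n(\theta)=\beta_n(-\theta)$, so Theorem 3.1 bounds its power itself. For $\alpha=0.05$ and $\kappa\theta=3$, the envelope is $0.05$ for $B=1$ and about $0.19$ for $B=2$. As $B\to\infty$, it approaches the parametric value of about $0.85$.

### 3.2. Attainable detection rates

Let $0<\delta_n\to0$. A test *detects $\mathbf g$ at rate $\delta_n$* if $E_{Q_n(\varepsilon_n)}\varphi_n\to1$ whenever $\varepsilon_n\to0$ and $|\varepsilon_n|/\delta_n\to\infty$. The next result also covers conservative and biased tests.

**Theorem 3.2 (Necessary and sufficient condition on the rate).** *Let $B=1$.*

*(a) If $\liminf_n\sqrt n\,\delta_n<\infty$ and a periodogram test detects $\mathbf g$ at rate $\delta_n$, then*
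$$\sup_{P\in\mathcal P_0}\limsup_nE_P\varphi_n=1 .$$
*For $\delta_n=n^{-1/2}$, this holds with $\liminf$ in place of $\limsup$.*

*(b) If $\sqrt n\,\delta_n\to\infty$, there is an asymptotically exact periodogram test that detects $\mathbf g$ at rate $\delta_n$ for all pairs $(\mathbf f,\mathbf g)$ as above.*

Narrowing the null hypothesis to independent series with identical laws does not help.

**Corollary 3.1 (Independent and identically distributed series).** *In Example 2.1 with $B=1$, suppose that a periodogram test satisfies $\liminf_n\beta_n(\theta_1,\theta_2)\to1$ as $|\theta_1-\theta_2|\to\infty$. Then for every $\epsilon>0$ there is $P\in\mathcal P_0$, under which the two series are independent copies of one process, with $\liminf_nE_P\varphi_n\ge1-\epsilon$.*

Since $g_0$ need not be proportional to $f_0$, this also applies to scale-free statistics such as the normalized cumulative periodograms of [9].

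### 3.3. Long-range dependent regimes

If the cumulant condition is dropped, the loss becomes polynomial.

**Theorem 3.3 (Rates faster than $n^{-1/4}$).** *Let $B=1$ and $1/4<\gamma\le1/2$. There is a strictly stationary ergodic process with finite moments of all orders and spectral density $\mathbf f$, whose law $P$ has the following property. Every periodogram test that detects $\mathbf g$ at rate $n^{-\gamma}$ satisfies $E_P\varphi_n\to1$.*

For comparison, the bandwidth condition $nh^2\to\infty$ of [15] gives $h^{-1/4}n^{-1/2}=o(n^{-3/8})$.

## 4. Final remarks and outlook

The tests of [15] have no root-$n$ power, and no other choice of statistic can give them the detection rate $n^{-1/2}$ while keeping their range of validity. A version based on integrated periodograms must therefore restrict the class of processes or use more than $\mathcal I_n$. Splitting the sample into two halves already provides enough information for root-$n$ power in a given direction.

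The results are asymptotic, and they concern untapered periodograms on the Fourier grid. They do not cover zero-padded or multitaper periodograms. We have also not shown that the exponent $1/4$ in Theorem 3.3 is optimal.

## 5. Proofs

Constants $c,C>0$ may change from line to line and never depend on $n$.

### 5.1. Proofs of Section 2

**Proof of Lemma 2.1.** On a finite time interval, let $T(\mathbf w)=(\Gamma_{\mathbf w}(s-t))_{s,t}$. For a path $x$ with values in $[-a_0,a_0]^r$, let $D_i=\operatorname{diag}(x_{t,i}\mathbf{Id})$. The matrix in (2.1) is
$$\Sigma(x)=T(\mathbf f)+\tfrac12\sum_i\{D_iT(\mathbf g_i)+T(\mathbf g_i)D_i\}.\tag{5.1}$$
We have $T(\mathbf f)\ge2\pi\min_\omega\lambda_{\min}(\mathbf f(\omega))\,\mathbf{Id}$ and $\|T(\mathbf w)\|_{\rm op}\le2\pi\max_\omega\|\mathbf w(\omega)\|_{\rm op}$. Thus $c\,\mathbf{Id}\le\Sigma(x)\le C\,\mathbf{Id}$ for small $a_0$. The process therefore exists and has all moments. It inherits stationarity from $\xi$, and $E\xi_t=0$ gives the spectral density $\mathbf f$.

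Consider the joint cumulant of an $(a,\ell)$-chain at times $s_1,\dots,s_l$ with largest gap $u$. The joint law is within total variation $\varrho^u$ of the law in which the two sides of the gap are independent, and under the latter the cumulant vanishes. Hence the cumulant is at most $C_l\varrho^u$ in modulus. It thus decays exponentially in the diameter of $\{s_1,\dots,s_l\}$.

Odd cumulants of $X$ vanish. By the law of total cumulance [3], a cumulant of order $2l\ge4$ is the sum, over all pairings, of the joint cumulants of the $l$ conditional covariances. By (2.1), it is a finite linear combination of terms
$$\operatorname{cum}(\xi_{s_1,i},\dots,\xi_{s_l,i})\prod_{j=1}^l\gamma_j(u_j).$$
Here $u_j$ is the lag within the $j$th pair, $s_j$ is one of its two times, and $\gamma_j$ is an entry of $\Gamma_{\mathbf g_i}$. The weight in Assumption 2.1 is at most $C(1+\operatorname{diam}\{s_j\}^2)\prod_j(1+u_j^2)$. So the required sums are finite. ∎

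The main step is a bound for Gaussian vectors whose phases are not observed. Let
$$V=V_0\oplus V_1\oplus\dots\oplus V_M,$$
where $\dim V_0\le2dB$ and $V_k=\mathbb C^d\cong\mathbb R^{2d}$ for $k\ge1$. For $\vartheta\in(\mathbb R/2\pi\mathbb Z)^M$, let $U=U_\vartheta$ be the real orthogonal map that fixes $V_0$ and multiplies $V_k$ by $e^{i\vartheta_k}$. Call a function $\psi$ on $V$ *invariant* if $\psi\circ U_\vartheta=\psi$ for all $\vartheta$.

For a real symmetric matrix $R$ on $V$ with blocks $R_{jk}$, put
$$\Lambda(R)=\|\Pi_0R\|+\sum_{k=0}^M\|R_{kk}\|^2+\sum_{j,k=0}^M\|R_{jk}\|^4,$$
where $\Pi_0$ is the projection onto $V_0$. Write $E_\Sigma$ for expectation under $\mathcal N(0,\Sigma)$.

**Lemma 5.1.** *There are $c_0\in(0,1/2]$ and $C$, depending only on $d$ and $B$, such that for $\|R\|_{\rm op}\le c_0$ and every bounded measurable invariant $\psi$,*
$$|E_{\mathbf{Id}+R}\psi-E_{\mathbf{Id}}\psi|^2\le\operatorname{Var}_{\mathbf{Id}}(\psi)\,\big(e^{C\Lambda(R)}-1\big).$$

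The fourth powers are essential: in our application $\|R\|^2$ is of order $n$, while $\Lambda(R)$ is small. The proof combines the second moment method [13], resolvent arguments from random matrix theory [19], and the second order concentration idea described in [2].

**Proof.** In this proof, $E$ without a subscript refers to uniformly distributed $\vartheta$. Put $\eta=\|R\|_{\rm op}$ and $\lambda=\Lambda(R)$.

*Step 1: Reduction to a determinant.* Let $L$ be the density of $\mathcal N(0,\mathbf{Id}+R)$ with respect to $\mathcal N(0,\mathbf{Id})$, and let $\bar L=E[L\circ U^T]$. Invariance gives $E_{\mathbf{Id}+R}\psi=E_{\mathbf{Id}}(\psi\bar L)$. By Cauchy–Schwarz, it suffices to show $E_{\mathbf{Id}}\bar L^2\le e^{C\lambda}$. Rotation invariance and a Gaussian integral yield
$$E_{\mathbf{Id}}\bar L^2=E\det(\mathbf{Id}-URU^TR)^{-1/2}=Ee^H,\qquad H=-\tfrac12\log\det(\mathbf{Id}-W\tilde R),$$
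where, on $V\oplus V$,
$$\tilde R=\begin{pmatrix}R&0\\0&R\end{pmatrix},\qquad W=\begin{pmatrix}0&U\\U^T&0\end{pmatrix}.$$

From now on, blocks refer to the spaces $V_k\oplus V_k$. The matrix $W$ is block diagonal. For $k\ge1$, its block $W_k$ depends only on $\vartheta_k$, both $W_k$ and its derivative $W_k'$ are orthogonal, and $W_k''=-W_k$. The block $W_0$ is constant, and we set $W_0'=0$.

The matrix $G=\tilde R(\mathbf{Id}-W\tilde R)^{-1}$ is symmetric, with $\|G\|_{\rm op}\le2\eta$. Writing $\partial_k=\partial/\partial\vartheta_k$, we have
$$G=\tilde R+\tilde RWG,\qquad\partial_kG_{ij}=G_{ik}W_k'G_{kj},\qquad\partial_kH=\tfrac12\operatorname{tr}(W_k'G_{kk}).\tag{5.2}$$
Let $A$ be the symmetric matrix with entries $A_{jk}=\|G_{jk}\|^2$. The blocks have bounded dimension, so the row sums of $A$ are at most $C\eta^2$. Hence $\|A\|_{\rm op}\le C\eta^2$. Put
$$s_2=\sum_kE\|G_{kk}\|^2,\qquad s_4=\sum_{j,k}E\|G_{jk}\|^4=E\|A\|^2 .$$

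*Step 2: The mean of $G$.* For $k\ge1$, integration by parts gives
$$E[W_kG_{kj}]=-E[W_k''G_{kj}]=E[W_k'G_{kk}W_k'G_{kj}].$$
Let $\Delta$ be block diagonal with blocks $W_k'G_{kk}W_k'$, and let $\Pi$ project onto $V_0\oplus V_0$. Then
$$E[WG]=E[\Delta G]+E[W\Pi G],\qquad E\|\Delta\|^2\le s_2 .$$
Moreover, $\|\Pi G\|\le2\|\Pi\tilde R\|\le C\min(1,\lambda)$. Together with the first identity in (5.2), this gives
$$\|EG-\tilde R\|^2\le8\eta^4s_2+C\lambda,\qquad E\operatorname{tr}(WG)\le s_2+C\lambda .\tag{5.3}$$

*Step 3: The fluctuations of $G$.* For a smooth centered vector-valued function $v$ on the torus, Poincaré's inequality reads $E|v|^2\le E|\nabla v|^2$. Applying it also to $|v|^2$ gives
$$E|v|^4\le(E|\nabla v|^2)^2+4E(|v|^2|\nabla v|^2)\le9E|\nabla v|^4+\tfrac12E|v|^4 .$$
Thus $E|v|^4\le18E|\nabla v|^4$. By (5.2), $\sum_k\|\partial_kG_{ij}\|^2\le(A^2)_{ij}$. Consequently,
$$\sum_kE\|G_{kk}-EG_{kk}\|^2\le E\operatorname{tr}A^2=s_4,$$
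$$\sum_{j,k}E\|G_{jk}-EG_{jk}\|^4\le18E\|A^2\|^2\le C\eta^4s_4 .$$

Now split $G=\tilde R+(EG-\tilde R)+(G-EG)$. Each block of $EG-\tilde R$ has bounded norm, so the sum of the fourth powers of these norms is at most $C\|EG-\tilde R\|^2$. With (5.3), we obtain
$$s_2\le C\lambda+C\eta^4s_2+s_4,\qquad s_4\le C\lambda+C\eta^4(s_2+s_4).$$
Hence $s_2+s_4\le C\lambda+C\eta^4(s_2+s_4)$. For small $c_0$, it follows that $s_2\le C\lambda$. By (5.2) and (5.3),
$$E|\nabla H|^2\le C\lambda,\qquad E\operatorname{tr}(WG)\le C\lambda .\tag{5.4}$$

*Step 4: The mean of $H$.* For $0<t\le1$, let $H_t$ and $G_t$ correspond to $tR$. Then $dH_t/dt=\operatorname{tr}(WG_t)/(2t)$ and $\Lambda(tR)\le t\lambda$. Applying (5.4) to $tR$ and integrating gives $EH\le C\lambda$.

*Step 5: The exponential moment.* The uniform law on the torus satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(v^2)\le2E|\nabla v|^2$, by [24] and tensorization. By Bobkov and Götze [1, Theorem 2.1], this implies, for smooth real $v$,
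$$\log Ee^v\le Ev+\log Ee^{|\nabla v|^2}.\tag{5.5}$$
From (5.2),
$$\partial_j\partial_kH=\tfrac12\operatorname{tr}(W_k'G_{kj}W_j'G_{jk})-\tfrac12\mathbf 1\{j=k\}\operatorname{tr}(W_kG_{kk}).$$
The absolute row sums of this Hessian are at most $C\eta$. For small $c_0$, the function $v=|\nabla H|^2$ therefore satisfies $|\nabla v|^2\le v/2$. By (5.5) and Jensen's inequality, $\log Ee^v\le Ev+\frac12\log Ee^v$. Applying (5.5) once more, now to $H$, gives
$$\log Ee^H\le EH+2E|\nabla H|^2\le C\lambda .\qquad∎$$

The ends of the segments cause a perturbation whose operator norm is not small. We deal with it by analytic continuation.

**Lemma 5.2.** *Let $R_n,K_n$ be symmetric matrices on spaces as above, with*
$$\|R_n\|_{\rm op}\le c_0/2,\quad\Lambda(R_n)\le C,\quad\|K_n\|\le C,\quad\Lambda(K_n)\to0,\quad\mathbf{Id}+R_n+K_n\ge c\,\mathbf{Id}.$$
*Let $\psi_n$ be measurable and invariant, with values in $[0,1]$. If $\Lambda(R_n)\to0$ or $E_{\mathbf{Id}}\psi_n\to1$, then*
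$$E_{\mathbf{Id}+R_n+K_n}\psi_n-E_{\mathbf{Id}}\psi_n\to0 .$$

**Proof.** Put $u_n(z)=E_{\mathbf{Id}+R_n+zK_n}\psi_n-E_{\mathbf{Id}}\psi_n$ for $z\in[0,1]$. We have $\Lambda(R_n+zK_n)\le8\{\Lambda(R_n)+\Lambda(K_n)\}$. In either case, Lemma 5.1 gives $u_n(z)\to0$ on some interval $[0,z_0]$ with $z_0>0$.

Let $\lambda_i$ be the eigenvalues of $(\mathbf{Id}+R_n)^{-1/2}K_n(\mathbf{Id}+R_n)^{-1/2}$. Then $\sum_i\lambda_i^2\le C$. Also, $\operatorname{Re}(1+z\lambda_i)\ge c$ on a connected complex neighbourhood $\Omega$ of $[0,1]$ that does not depend on $n$. After a linear change of variables not involving $z$, the Gaussian density is
$$p_z(y)=\prod_i\{2\pi(1+z\lambda_i)\}^{-1/2}\exp\Big\{-\frac{y_i^2}{2(1+z\lambda_i)}\Big\}.$$
This formula extends $u_n$ holomorphically to $\Omega$, and there
$$\int|p_z(y)|\,dy=\prod_i\Big\{1+\frac{(\operatorname{Im}z)^2\lambda_i^2}{(1+\lambda_i\operatorname{Re}z)^2}\Big\}^{1/4}\le C .$$
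So the $u_n$ are uniformly bounded on $\Omega$. Vitali's convergence theorem yields $u_n(1)\to0$. ∎

For a deterministic path $x=(x_1,\dots,x_n)$ with values in $[-a_0,a_0]^r$, define
$$\hat x_{b,l}=\frac1m\sum_{t=1}^mx_{(b-1)m+t}\,e^{-it\omega_l},\qquad\rho_n(x)=\max_t|x_t|+m\sum_{b=1}^B\sum_{l=1}^{m-1}|\hat x_{b,l}|^4,$$
where $|\cdot|$ is the maximum norm. Let $\bar x=(\hat x_{1,0},\dots,\hat x_{B,0})$ be the vector of segment means.

**Lemma 5.3.** *Let $x=x^{(n)}$ be paths with $\rho_n(x)\le C$, and let $\varphi_n$ be a $B$-periodogram test. If $\rho_n(x)\to0$ or $E_{Q_n^\circ(\bar x)}\varphi_n\to1$, then*
$$E_{\Sigma(x)}\varphi_n-E_{Q_n^\circ(\bar x)}\varphi_n\to0 .$$
*The same holds along subsequences.*

**Proof.** Use the orthonormal real Fourier coordinates of the segments. The spaces $V_k$, $k\ge1$, carry the vectors $\sqrt{4\pi}J_b(\omega_j)$ with $0<j<m/2$. The space $V_0$ carries frequency $0$ and, for even $m$, frequency $\pi$, of all segments. Then $\varphi_n$ is invariant.

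Let $\Sigma^\circ$ be obtained from (5.1) by replacing each $T(\mathbf w)$ by $\bigoplus_{b=1}^BC_m(\mathbf w)$. Let $\bar\Sigma$ be the covariance matrix of $Q_n^\circ(\bar x)$. Put
$$R_n=\bar\Sigma^{-1/2}(\Sigma^\circ-\bar\Sigma)\bar\Sigma^{-1/2},\qquad K_n=\bar\Sigma^{-1/2}(\Sigma(x)-\Sigma^\circ)\bar\Sigma^{-1/2}.$$
The matrix $\bar\Sigma$ has eigenvalues in $[c,C]$. It is block diagonal and acts complex-linearly on each $V_k$, $k\ge1$, so it commutes with every $U_\vartheta$. Therefore $\psi_n=\varphi_n\circ\bar\Sigma^{1/2}$ is invariant. Since $\Sigma(x)\ge c\,\mathbf{Id}$, we also have $\mathbf{Id}+R_n+K_n\ge c\,\mathbf{Id}$.

At most $|u|$ pairs of times with lag $u$ straddle a given end of a segment. In time coordinates, the absolute entries of $T(\mathbf w)-\bigoplus_bC_m(\mathbf w)$ therefore sum to at most $C\sum_u|u|\,\|\Gamma_{\mathbf w}(u)\|$. So the absolute entries of $\Sigma(x)-\Sigma^\circ$ have a bounded sum. The Fourier basis vectors have entries $O(m^{-1/2})$, and hence all entries of $K_n$ in Fourier coordinates are $O(1/m)$. This gives
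$$\|K_n\|\le C,\qquad\Lambda(K_n)=O(m^{-1/2}).$$

Both $\|R_n\|_{\rm op}$ and $\|\Pi_0R_n\|$ are at most $C\max_t|x_t|$. In particular, $\|R_n\|_{\rm op}\le c_0/2$ for small $a_0$. The matrix $\Sigma^\circ-\bar\Sigma$ does not connect different segments. In the complex Fourier basis of segment $b$, its $(j,k)$ block is
$$\pi\,\mathbf 1\{j\not\equiv k \bmod m\}\sum_{i=1}^r(\hat x_{b,j-k})_i\,\{\mathbf g_i(\omega_j)+\mathbf g_i(\omega_k)\}.$$
The real block for frequencies $j,k$ is formed from the complex blocks $(\pm j,\pm k)$. So the sum of fourth powers in $\Lambda(R_n)$ is at most $C\rho_n(x)$. By Parseval's identity, the diagonal blocks outside $V_0$ contribute at most
$$C\sum_b\sum_{0<j<m/2}|\hat x_{b,2j}|^2\le C\max_t|x_t|^2 .$$
Thus $\Lambda(R_n)\le C\rho_n(x)$, and Lemma 5.2 applies. ∎

For constant paths, Lemma 5.3 gives
$$d_n\big(Q_n(y_n),Q_n^\circ(y_n,\dots,y_n)\big)\to0\qquad\text{whenever }y_n\to0 .\tag{5.6}$$
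We also need a Lipschitz bound. For covariance matrices with eigenvalues in $[c,C]$, the Gaussian Kullback–Leibler divergence is at most $C\|\Sigma-\Sigma'\|^2$. Since $\|C_m(\mathbf g_i)\|^2\le Cm$, Pinsker's inequality gives
$$d_n\big(Q_n^\circ(\tau/\sqrt m),Q_n^\circ(\tau'/\sqrt m)\big)\le C|\tau-\tau'| .\tag{5.7}$$

**Proof of Theorem 2.1.** For a scalar $(a,\ell)$-chain and $t_1\le\dots\le t_4$, we have $E\prod_j\xi_{t_j}=a^4\varrho^{t_2-t_1+t_4-t_3}$. For times in any order, this expectation is therefore at most $a^4\sum_{j=2}^4\varrho^{|t_1-t_j|}$. Given $t_1$ and $t_j$, the congruence $t_1+t_2\equiv t_3+t_4 \pmod m$ has $m$ solutions in the other two times. Since $\sum_u\varrho^{|u|}=\ell$,
$$E\Big[m\sum_{l=0}^{m-1}|\hat\xi_{b,l}|^4\Big]=\frac1{m^2}\sum_{t_1+t_2\equiv t_3+t_4}E\prod_{j=1}^4\xi_{t_j}\le3a^4\ell .\tag{5.8}$$
Under $P_{a,\sigma}$, it follows that $E\rho_n(\xi)\le a+3rB\sigma^2a^2$ for all $n$.

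Fix $\epsilon>0$. There are $\delta>0$ and $n_0$ such that $n\ge n_0$ and $\rho_n(x)\le\delta$ imply
$$d_n\big(\mathcal N(0,\Sigma(x)),Q_n^\circ(\bar x)\big)\le\epsilon .$$
Otherwise, a subsequence of paths and tests would contradict Lemma 5.3. Conditioning on $\xi$ and using Markov's inequality, we get
$$\limsup_nd_n\big(P_{a,\sigma},E\,Q_n^\circ(\bar\xi)\big)\le\epsilon+(a+3rB\sigma^2a^2)/\delta .$$

For fixed $a$, the functional central limit theorem for finite Markov chains shows that $\sqrt m\,\bar\xi$ converges in law to $\mathcal N(0,\sigma^2\mathbf{Id})$. Weak convergence is uniform over uniformly bounded functions with a common Lipschitz constant. By (5.7), the $d_n$-distance between $E\,Q_n^\circ(\bar\xi)$ and the mixture in the theorem thus tends to zero. Now let $a\downarrow0$ and then $\epsilon\downarrow0$. ∎

**Proof of Corollary 2.1.** Combine Theorem 2.1, (5.6) and dominated convergence. ∎

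### 5.2. Proofs of Section 3

**Proof of Theorem 3.1.** *The limit experiment.* The eigenvalues $\lambda_i$ of $C_m(\mathbf f)^{-1}C_m(\mathbf g)$ are real and bounded, and $(2m)^{-1}\sum_i\lambda_i^2\to\kappa^2$. Under $Q_n^\circ(0)$, simultaneous diagonalization gives $S_{n,b}=(2\sqrt m)^{-1}\sum_i\lambda_i(z_{b,i}^2-1)$ with independent standard normal $z_{b,i}$. A Taylor expansion of the likelihood ratio yields
$$\log\frac{dQ_n^\circ(\tau/\sqrt m)}{dQ_n^\circ(0)}=\sum_b\tau_bS_{n,b}-\frac{\kappa^2}2\|\tau\|^2+o_P(1),\qquad(S_{n,b})_b\xrightarrow{\mathcal D}\mathcal N(0,\kappa^2\mathbf{Id}).\tag{5.9}$$

By (5.7), every subsequence has a further subsequence along which $E_{Q_n^\circ(\tau/\sqrt m)}\varphi_n$ converges for all $\tau\in\mathbb R^B$. It suffices to prove (a)–(c) along such subsequences. Under (5.9), a pointwise limit of power functions is the power function of a test in the Gaussian shift experiment [23, Theorem 15.1]. So the limit equals $E\psi(Z+\kappa\tau)$ for some $\psi:\mathbb R^B\to[0,1]$, where $Z\sim\mathcal N(0,\mathbf{Id})$. With $e=B^{-1/2}(1,\dots,1)^T$, (5.6) gives
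$$\beta_n(\theta)\to\beta(\theta):=E\psi(Z+\kappa\theta e).$$

*Parts (a) and (c).* Exactness at every $P_{a,\sigma}$ and Theorem 2.1 imply
$$E\psi\big(\sqrt{1+\kappa^2\sigma^2}\,Z\big)=\alpha\qquad\text{for all }\sigma>0 .$$
By polar coordinates and uniqueness of Laplace transforms, $E[\psi(Z)\mid\|Z\|]=\alpha$ almost surely. Moreover,
$$\tfrac12\{\beta(\theta)+\beta(-\theta)\}=e^{-\kappa^2\theta^2/2}\,E\big[\psi(Z)\cosh(\kappa\theta\,e^TZ)\big].$$

For $B=1$, the hyperbolic cosine is a function of $\|Z\|$, so the right-hand side equals $\alpha$. For $B\ge2$, apply the Neyman–Pearson lemma on each sphere. The maximum is attained by rejecting when $|e^TZ|/\|Z\|$ exceeds its $(1-\alpha)$-quantile. This is the two-sided $t$-test, whose noncentrality at the mean $\kappa\theta e$ is $\kappa\theta$.

*Part (b).* The function $\beta$ is continuous and at least $\alpha$. By Corollary 2.1, its average under $\mathcal N(0,1)$ is at most $\alpha$. Hence $\beta\equiv\alpha$.

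*Part (d).* By (5.9), Le Cam's third lemma and (5.6), the scores converge in law to $\mathcal N(\kappa^2\theta e,\kappa^2\mathbf{Id})$ under $Q_n(\theta/\sqrt n)$. This gives the stated power.

For exactness, let $P\in\mathcal P_0$ have spectral density $\mathbf f_P$. Wiener's lemma and the product rule show that $\boldsymbol\phi\in\mathcal A$. Put
$$Y_t=\frac1{8\pi^2}\sum_uX_t^T\Gamma_{\boldsymbol\phi}(u)X_{t-u},\qquad\mu=\frac1{4\pi}\int_{-\pi}^\pi\operatorname{tr}\{\boldsymbol\phi(\mathbf f_P-\mathbf f)\}\,d\omega .$$
The sum $\frac12\sum_k\operatorname{tr}\{\boldsymbol\phi(\omega_k)\mathbf I_b(\omega_k)\}$ is the quadratic form of segment $b$ with matrix $C_m(\boldsymbol\phi)/(8\pi^2)$. It differs from the sum of $Y_t$ over that segment by terms whose coefficients have a bounded absolute sum. The sum $\frac12\sum_k\operatorname{tr}(\boldsymbol\phi\mathbf f)(\omega_k)$ equals $\frac m{4\pi}\int\operatorname{tr}(\boldsymbol\phi\mathbf f)\,d\omega+O(1)$. Hence
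$$S_{n,b}=\sqrt m\,\mu+\frac1{\sqrt m}\sum_{t=(b-1)m+1}^{bm}(Y_t-EY_t)+O_P(m^{-1/2}).$$

By Assumption 2.1 and the product theorem for cumulants [4, Theorem 2.3.2], $Y$ has summable cumulants of all orders, and $\sum_u|u|\,|\operatorname{Cov}(Y_0,Y_u)|<\infty$. Let $v=\sum_u\operatorname{Cov}(Y_0,Y_u)$. The $B$ normalized sums have covariance matrix $v\,\mathbf{Id}+O(1/m)$, and their joint cumulants of order $k\ge3$ are $O(m^{1-k/2})$. There are three cases.

- If $\mu\ne0$, then $|S_{n,1}|>m^{1/4}$ with probability tending to one.
- If $\mu=0$ and $v>0$, the $t$-test is eventually applied to values converging in law to $\mathcal N(0,v\,\mathbf{Id})$.
- If $\mu=v=0$, then $S_{n,b}=O_P(m^{-1/2})$. After rescaling, the $t$-test is applied to $\zeta_b+o_P(1)$.

In each case the rejection probability tends to $\alpha$. ∎

**Proof of Theorem 3.2.** (a) Let $N$ be an infinite set of sample sizes on which $\sqrt n\,\delta_n$ is bounded. We claim that
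$$\liminf_{n\in N}\beta_n(\theta)\to1\qquad\text{as }|\theta|\to\infty .$$
Otherwise, there are $\epsilon>0$, $|\theta_j|\to\infty$ and increasing $n_j\in N$ with $\theta_j/\sqrt{n_j}\to0$ and $\beta_{n_j}(\theta_j)\le1-\epsilon$. Taking $\varepsilon_{n_j}=\theta_j/\sqrt{n_j}$, and $\varepsilon_n=\sqrt{\delta_n}$ for the other $n$, contradicts detection at rate $\delta_n$.

By Fatou's lemma, $\liminf_{n\in N}\int\beta_n\,d\mathcal N(0,\sigma^2)\to1$ as $\sigma\to\infty$. Choose $\sigma$ large and then $a$ small in Corollary 2.1. For $\delta_n=n^{-1/2}$, take $N=\mathbb N$.

(b) We use the power enhancement device of Fan *et al.* [11]. For $0\le u<n$, let
$$\hat\Gamma(u)=\frac{2\pi}n\sum_{k=0}^{n-1}\mathbf I_1(\omega_k)e^{iu\omega_k}=\frac1n\sum_{t=1}^nX_{t+u}X_t^T,$$
with time indices taken modulo $n$. In terms of its diagonal blocks, put
$$M_n=n\sum_{u=0}^{n-1}2^{-u}\sum_{j=2}^q\|\hat\Gamma_{jj}(u)-\hat\Gamma_{11}(u)\|^2,\qquad\varphi_n=\max\big(\varphi^*_{n,\rm stud},\mathbf 1\{M_n>\sqrt n\,\delta_n\}\big).$$
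Here $\varphi^*_{n,\rm stud}$ is the studentized randomization test, which is asymptotically exact by [15, Corollary 3.3]. Any other asymptotically exact periodogram test would serve as well.

If $\Gamma$ is the autocovariance function of the data, then
$$E\hat\Gamma(u)=(1-u/n)\Gamma(u)+(u/n)\Gamma(u-n).$$
Summability of the second and fourth order cumulants gives $E\|\hat\Gamma(u)-E\hat\Gamma(u)\|^2\le C/n$, uniformly in $u$. Under $P\in\mathcal P_0$, the differences in $M_n$ are centered. So $E_PM_n=O(1)$, and $\varphi_n$ is asymptotically exact.

Under $Q_n(\varepsilon_n)$, the same variance bound holds uniformly in $n$. For some fixed $u$ and $j$, the mean difference has norm at least $c|\varepsilon_n|$ for large $n$. If $|\varepsilon_n|/\delta_n\to\infty$, then $M_n\ge cn\varepsilon_n^2>\sqrt n\,\delta_n$ with probability tending to one. ∎

**Proof of Corollary 3.1.** Under $\mathcal N(0,\sigma^2\mathbf{Id})$, we have $|\theta_1-\theta_2|\to\infty$ in probability as $\sigma\to\infty$. Apply Fatou's lemma and Corollary 2.1 to the processes of Example 2.1. ∎

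**Proof of Theorem 3.3.** Choose $1/4<\gamma_1<\gamma_2<\gamma$. Let $\xi=\sum_{j\ge1}\xi^{(j)}$ be a sum of independent $(a_j,2^j)$-chains, where $a_j=c2^{-j\gamma_1}$ and $\sum_ja_j\le a_0$. Define $X$ by (2.1).

The process $\xi$ is mixing in the sense of ergodic theory, being a factor of a product of mixing processes. The conditional covariances in (2.1) tend to zero with the lag, uniformly in $\xi$. So the joint characteristic function of two distant finite stretches of $X$ factorizes asymptotically. Thus $X$ is mixing, and in particular ergodic.

By (5.8) and Minkowski's inequality,
$$E\rho_n(\xi)\le a_0+3\Big(\sum_ja_j2^{j/4}\Big)^4<\infty .$$
Moreover, $E\bar\xi^{\,2}\le\sum_ja_j^2\min(1,2^j/n)\to0$.

Next, fix $N\in\mathbb N$ and put $j_0=\lceil\log_2n\rceil+N$. With probability at least $1-2^{-N}$, the $N$ chains with $j_0<j\le j_0+N$ are all constant on $\{1,\dots,n\}$. For large $n$, their amplitudes exceed $n^{-\gamma_2}$. Their signs are independent and symmetric, also conditionally on all switching times and on the other chains.

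The Erdős–Littlewood–Offord inequality states that a sum of $N$ randomly signed numbers, each of modulus at least $s$, lies in a given open interval of length $2s$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. Hence
$$\limsup_nP(|\bar\xi|<n^{-\gamma_2})\le2^{-N}+N^{-1/2}.$$
As $N$ is arbitrary, this probability tends to zero.

Given $\epsilon>0$, there are therefore a constant $C$ and a sequence $\eta_n\to0$ such that, for large $n$, the path $\xi$ lies with probability at least $1-\epsilon$ in
$$\mathcal X_n=\{x\in[-a_0,a_0]^n:\ \rho_n(x)\le C,\ n^{-\gamma_2}\le|\bar x|\le\eta_n\}.$$
For any sequence $x\in\mathcal X_n$, detection at rate $n^{-\gamma}$ and (5.6) give $E_{Q_n^\circ(\bar x)}\varphi_n\to1$. The second case of Lemma 5.3 then gives $E_{\Sigma(x)}\varphi_n\to1$. Since the sequence was arbitrary, this convergence is uniform on $\mathcal X_n$. Hence $\liminf_nE_P\varphi_n\ge1-\epsilon$ for every $\epsilon>0$. ∎
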